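\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{^{\textup{\tiny\textsf{OPT}}}}
\newcommand{\err}{\P(f\opt\neq Y)}

\title{A short proof of the bounds on aggregate expert error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich and Avital bounded, from above and below, the error of the
optimal rule for combining conditionally independent binary experts,
allowing arbitrary sensitivities, specificities and prior. We give a
short, self-contained proof of their results. Sorting the factors of the
two joint probabilities puts the general upper and lower bounds at the
two ends of one chain of inequalities, and one computation evaluates both
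ends. No induction, coupling or property of total variation is needed.
For symmetric experts, keeping the prior inside the known second-moment
argument removes a step and improves the bound.
\end{abstract}

\section{Introduction}

A hidden bit $Y$ equals $1$ with probability $\theta\in(0,1)$, and $n$
experts cast votes $X=(X_1,\dots,X_n)\in\{0,1\}^n$ on its value. Given
$Y$, the votes are independent, with \emph{sensitivities} and
\emph{specificities}
\[
\psi_i=\P(X_i=1\mid Y=1),\qquad \eta_i=\P(X_i=0\mid Y=0)
\]
in $(0,1)$. In terms of the joint probabilities
\[
u(x)=\P(X=x,\,Y=1),\qquad v(x)=\P(X=x,\,Y=0),
\]
the Bayes rule for guessing $Y$ is
\begin{equation}\label{eq:fopt}
f\opt(x)=\mathbf{1}[\,u(x)\ge v(x)\,].
\end{equation}
This note concerns its error probability $\err$. \citet{KA25} proved an
exact formula for this quantity, an upper and a lower bound for general
experts, and a sharper lower bound for symmetric ones ($\psi=\eta$). We
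prove all four statements at full strength.

\paragraph{Motivation.}
The two general bounds were obtained by separate arguments, yet both
depend on an expert only through $\psi_i+\eta_i$. There is a common
reason. Each of $u(x)$ and $v(x)$ is a product of $n+1$ factors. Compare
these position by position, and collect the smaller factors in one
product and the larger ones in another. This can only lower the minimum
of the two products, and it preserves their geometric mean. Summed over
$x$, the new products involve only $\theta$ and the numbers
$\psi_i+\eta_i$.

\paragraph{Definitions.}
We write $\bar t=1-t$, $s\wedge t=\min\{s,t\}$ and
$s\vee t=\max\{s,t\}$. Operations on functions are pointwise, and sums
over $x$ range over $\{0,1\}^n$. Let $P_i$ and $Q_i$ be the laws of $X_i$
given $Y=1$ and $Y=0$, respectively, so that
\[
u(x)=\theta\prod_{i=1}^nP_i(x_i),\qquad
v(x)=\bar\theta\prod_{i=1}^nQ_i(x_i).
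\]
Expert $i$ has \emph{balanced accuracy} $\pi_i=(\psi_i+\eta_i)/2$. We give
the prior the index $0$ and put
\[
\pi_0=\theta,\qquad
\gamma_i=\log(\pi_i/\bar\pi_i)\quad(0\le i\le n),\qquad
\gamma=(\gamma_1,\dots,\gamma_n).
\]

\begin{remark}
The rule \eqref{eq:fopt} is the one analyzed in
\citet[Eqs.~(9), (10)]{KA25}. In their Eq.~(3), the sum over experts
needs a factor $1/2$ to agree with it when $\theta\ne1/2$. The way ties
are broken plays no role below.
\end{remark}

\section{Background and related work}

For symmetric experts and $\theta=1/2$, two-sided estimates of the error
were proved by \citet{BK15} and sharpened by \citet{GLZ16} and
\citet{MTJ19}. In the general case, Theorems~2 and~3 of \citet{KA25} read
\begin{equation}\label{eq:KA}
(\theta\wedge\bar\theta)\,2^n\sqrt{\prod_{i=1}^n\pi_i\bar\pi_i}\;
e^{-\|\gamma\|_1/2}
\;\le\;\err\;\le\;
2^n\sqrt{\theta\bar\theta\prod_{i=1}^n\pi_i\bar\pi_i}.
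\end{equation}
Their Theorem~4 states that if $\psi=\eta$, then
\begin{equation}\label{eq:KAsym}
\err\;\ge\;(\theta\wedge\bar\theta)\,2^n
\sqrt{\prod_{i=1}^n\pi_i\bar\pi_i}\;e^{-\|\gamma\|_2/2}.
\end{equation}
They prove the upper bound by estimating a Bhattacharyya coefficient by
induction on $n$, checking the base case by repeated squaring. The lower
bound in \eqref{eq:KA} uses a cited tensorization inequality for total
variation, Scheff\'e's identity and a further scalar inequality.

Standard tools shorten these arguments but still treat the two bounds
separately. For the upper bound, one can apply the Bhattacharyya bound
\citep{K67}, factor the coefficient, and use Le Cam's inequality
\citep[Lemma~2.3]{T09} in each coordinate. For the lower bound, one can
couple each coordinate optimally, as in \citet{FGJW23}. Our proof borrows
an idea from each route. The product of the smaller factors is, up to the
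prior, the diagonal of that coupling. Applying Cauchy--Schwarz to a
minimum times a maximum is Le Cam's device. Our contribution is to sort
the factors first, so that the same two sums give both bounds and the
Bhattacharyya coefficient never has to be factored or estimated
coordinatewise.

For symmetric experts we keep the idea of \citet{KA25}, which is Jensen's
inequality followed by a second-moment computation, and change only the
treatment of the prior. Second-moment lower bounds of this kind go back to
\citet{SGB67}. The Jensen argument also appears, for symmetric channels
and a fair prior, in \citet[Lemma~3]{HKMU26}.

Total variation between product measures has recently been determined up
to constant factors, by \citet{S26} for Bernoulli products and by
\citet{AKVZ26} in general. At $\theta=1/2$, the error is proportional to
one minus this distance, so such estimates do not yield \eqref{eq:KA} or
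\eqref{eq:KAsym}. None of the results in this section is assumed in our
proofs.

\section{Main results}

The starting point is the classical formula for the Bayes error, which is
Theorem~1 of \citet{KA25}.

\begin{theorem}\label{thm:exact}
The rule $f\opt$ minimizes $\P(f(X)\ne Y)$ over all
$f:\{0,1\}^n\to\{0,1\}$, and
\[
\err=\sum_x u(x)\wedge v(x).
\]
\end{theorem}

The two general bounds can be stated together, with the prior entering as
the factor $i=0$.

\begin{theorem}\label{thm:main}
For all $\theta\in(0,1)$ and $\psi,\eta\in(0,1)^n$,
\[
2^n\prod_{i=0}^n(\pi_i\wedge\bar\pi_i)
\;\le\;\err\;\le\;
2^n\prod_{i=0}^n\sqrt{\pi_i\bar\pi_i}.
\]
\end{theorem}

This is exactly \eqref{eq:KA}. Indeed, $\pi_i$ and $\bar\pi_i$ are the two
numbers $\sqrt{\pi_i\bar\pi_i}\,e^{\pm\gamma_i/2}$, so
\begin{equation}\label{eq:min}
\pi_i\wedge\bar\pi_i=\sqrt{\pi_i\bar\pi_i}\;e^{-|\gamma_i|/2}.
\end{equation}

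For symmetric experts we obtain somewhat more than \eqref{eq:KAsym}.

\begin{theorem}\label{thm:sym}
If $\psi=\eta$, then
\[
\err\;\ge\;2^n\Bigl(\prod_{i=0}^n\sqrt{\pi_i\bar\pi_i}\Bigr)
\exp\Bigl(-\tfrac12\sqrt{\gamma_0^2+\|\gamma\|_2^2}\Bigr).
\]
\end{theorem}

To recover \eqref{eq:KAsym}, use
$\sqrt{\gamma_0^2+\|\gamma\|_2^2}\le|\gamma_0|+\|\gamma\|_2$ and then
\eqref{eq:min} with $i=0$. The improvement is strict whenever
$\theta\ne1/2$ and $\gamma\ne0$. For fixed $\theta$ and
$\|\gamma\|_2\to\infty$, it amounts to replacing the factor
$\theta\wedge\bar\theta$ in \eqref{eq:KAsym} by the factor
$\sqrt{\theta\bar\theta}$ of the upper bound.

\paragraph{Tightness.}
The lower bound in Theorem~\ref{thm:main} is the best possible for every
choice of $\theta,\pi_1,\dots,\pi_n$. Suppose that $\theta\ge1/2$, and take
$\psi_i=\mathbf{1}[\pi_i\ge1/2]$ and $\eta_i=2\pi_i-\psi_i$. Then $u$ is
supported on the single point $x=\psi$, where
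\[
v(x)=\bar\theta\prod_{i=1}^n2(\pi_i\wedge\bar\pi_i)\le\theta=u(x).
\]
Hence $\sum_xu(x)\wedge v(x)$ equals the lower bound. These parameters
lie on the boundary, but the sum is continuous in them, and they are
limits of interior parameters with the same balanced accuracies. For
$\theta<1/2$, exchange the roles of $\psi$ and $\eta$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}

The point $x$ contributes $u(x)$ to $\P(f(X)\ne Y)$ if $f(x)=0$, and
$v(x)$ if $f(x)=1$. The rule $f\opt$ incurs the smaller contribution at
every $x$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Sort the factors of $u$ and $v$ into
\[
a(x)=(\theta\wedge\bar\theta)\prod_{i=1}^n(P_i\wedge Q_i)(x_i),
\qquad
b(x)=(\theta\vee\bar\theta)\prod_{i=1}^n(P_i\vee Q_i)(x_i).
\]
Then $a\le u\wedge v\le\sqrt{uv}=\sqrt{ab}$. Summing over $x$ and applying
Cauchy--Schwarz gives
\begin{equation}\label{eq:chain}
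\sum_xa(x)\;\le\;\err\;\le\;\sqrt{\sum_xa(x)\cdot\sum_xb(x)}.
\end{equation}
Since $\psi_i-\bar\eta_i=\eta_i-\bar\psi_i$, the pairs
$(\psi_i,\bar\eta_i)$ and $(\eta_i,\bar\psi_i)$ are ordered the same way.
The total mass of $P_i\wedge Q_i$ is therefore
\[
(\psi_i\wedge\bar\eta_i)+(\eta_i\wedge\bar\psi_i)
=(\psi_i+\eta_i)\wedge(\bar\eta_i+\bar\psi_i)
=2(\pi_i\wedge\bar\pi_i),
\]
and the same holds with $\vee$ in place of $\wedge$. By the distributive
law,
\[
\sum_xa(x)=2^n\prod_{i=0}^n(\pi_i\wedge\bar\pi_i),
\qquad
\sum_xb(x)=2^n\prod_{i=0}^n(\pi_i\vee\bar\pi_i).
\]
The product of these sums is $4^n\prod_{i=0}^n\pi_i\bar\pi_i$, so
\eqref{eq:chain} is the assertion. \qed

\subsection{Proof of Theorem~\ref{thm:sym}}

When $\psi=\eta$, the geometric mean $\sqrt{uv}$ is the constant
$c=\prod_{i=0}^n\sqrt{\pi_i\bar\pi_i}$, and
\[
L(x):=\log\frac{u(x)}{v(x)}=\gamma_0+\sum_{i=1}^n(2x_i-1)\gamma_i.
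\]
Thus $u=ce^{L/2}$ and $v=ce^{-L/2}$. Let $\E$ denote the uniform average
over $x$. The signs $2x_i-1$ are independent and centered under $\E$, so
$\E L^2=\gamma_0^2+\|\gamma\|_2^2$. By Theorem~\ref{thm:exact} and Jensen's
inequality,
\[
\err=2^nc\;\E e^{-|L|/2}
\;\ge\;2^nc\,e^{-\frac12\E|L|}
\;\ge\;2^nc\,e^{-\frac12\sqrt{\E L^2}},
\]
as required. \qed

\end{document}
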